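\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propn}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\DL}{\mathit{DL}}
\newcommand{\pl}{\partial_{||}}
\newcommand{\non}{{\sim}}
\newcommand{\mt}[1]{\mathtt{#1}}
\newcommand{\IF}{\ \mbox{:-}\ }
\newcommand{\NOT}{\mathtt{not}\ }
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\Live}{\mathit{Live}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\wf}{\models_{WF}}
\newcommand{\Datalog}{Datalog$^\neg$}

\title{A Short Correctness Proof for\\ Defeasible Reasoning via \Datalog}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
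Maher compiled theories of the defeasible logics $\DL(\pl)$ and $\DL(\pl^*)$ to
logic programs, and showed that a literal is provable exactly when the
corresponding atom is true in the well-founded model.
We give a short proof of this theorem from the definitions.
It calculates two applications of the Gelfond--Lifschitz operator of the
compiled program, and needs neither unfold/fold theorems nor stratification.
The proof covers every finite theory, with variables and function symbols
allowed, when theory and program are grounded over the same terms.
Both logics are treated at once, and the same argument verifies Maher's
metaprograms.
\end{abstract}

\section{Introduction}

An implementation of a defeasible logic can be trusted only as far as it is
known to agree with the inference rules of the logic.
Many implementations rest on a translation to logic programs
\citep{Nute93,LPDA}, and for these the question is whether the translation is
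correct.
A resemblance between clauses and inference rules does not settle it.
Defeasible proofs are finite sequences, whereas the well-founded semantics
\citep{WF91} is three-valued and has its own way of resolving recursion through
negation.

\citet{Maher21} answered the question for the scalable logic $\DL(\pl)$ of
\citet{sdl} and its individual-defeat variant $\DL(\pl^*)$.
He compiles a finite theory $D$ to programs $S_D$ and $S^*_D$, which are in
\Datalog{} when $D$ is function-free.
His main theorem (Theorem~20 there) states that the positive conclusions of $D$
are exactly those represented by true atoms of the well-founded model.
The proof passes through a metaprogram and two intermediate programs.
It relies on theorems that unfold/fold transformations preserve the
well-founded semantics \citep{Aravindan} and stratification \citep{Maher93}.
The metaprogram is then verified by four inductions for the auxiliary tags and,
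for the main tag, by establishing three conditions on a pair of maps between
sets of conclusions and three-valued interpretations.
We know of no other proof.

In this paper we prove the theorem directly on the compiled program.
Let $\Gamma$ be its Gelfond--Lifschitz operator, so that the true atoms form
the least fixpoint of $\Gamma^2$.
Each value of $\Gamma$ is the least model of a negation-free program, and can
be read off the clauses.
Doing this twice shows that $\Gamma^2$ closes the definite conclusions under
the rules that currently win their conflicts.
Completeness is then immediate, and soundness follows from one explicit upper
bound.
The only outside results used are the Knaster--Tarski theorem and the
description of a least model by derivation trees.
Defeaters, priorities, recursion and function symbols are all permitted.
Theory and program are grounded over the same terms, a convention that makes no
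difference for the range-restricted theories on which \citet{Maher21}
concentrates.

Sections~\ref{sec:LP} and~\ref{sec:DL} recall the well-founded semantics and
the two logics.
Section~\ref{sec:program} presents the compiled program and discusses earlier
work.
Section~\ref{sec:correct} contains the proof, and Section~\ref{sec:meta}
applies it to the metaprograms.

\section{Logic Programming}\label{sec:LP}

We identify a logic program $\Pi$ with the set of its ground instances over its
(non-empty) Herbrand universe.
A clause is written $a \IF B, \NOT N$, where $B$ and $N$ are finite sets of
atoms.
For a set $I$ of atoms, the \emph{reduct} $\Pi^I$ contains $a \IF B$ for each
such clause with $N \cap I = \emptyset$ \citep{stable}.
Its least model $\Gamma(I)$ consists of the atoms that have a finite derivation
tree in $\Pi^I$.
The operator $\Gamma$ reverses inclusions, so $\Gamma^2$ is monotonic.
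By the Knaster--Tarski theorem \citep{Tarski}, $\Gamma^2$ has a least fixpoint
$T$, and
\begin{equation}\label{eq:least}
\Gamma^2(I) \subseteq I \quad\mbox{implies}\quad T \subseteq I .
\end{equation}

A three-valued interpretation is a pair $(X,Y)$ with $X \subseteq Y$, where $X$
holds the true atoms and $Y$ the atoms that are not false.
It is \emph{below} $(X_1,Y_1)$ if $X \subseteq X_1$ and $Y \supseteq Y_1$.
A set of atoms is \emph{unfounded} if every clause with its head in the set has
a false body literal or a positive body atom in the set.
The monotonic operator $\W$ of \citet{WF91} maps $(X,Y)$ to $(X',Y')$, where
$X'$ holds the heads of clauses with true bodies and $Y'$ is the complement of
the greatest unfounded set.
In other words, $Y'$ is the least set $Z$ such that, for every clause
$a \IF B, \NOT N$,
\begin{equation}\label{eq:founded}
B \subseteq Z \cap Y \mbox{ and } N \cap X = \emptyset
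\quad\mbox{imply}\quad a \in Z .
\end{equation}
The \emph{well-founded model} is the least fixpoint of $\W$.
It is below $(X,Y)$ whenever $\W(X,Y)$ is.
We write $\Pi \wf a$ if $a$ is true in this model.

The following description of the true atoms is standard \citep{VG93,BS93}, and
often serves as the definition.
We include a proof to keep the paper self-contained.

\begin{propn}\label{prop:alt}
For every ground atom $a$, \ $\Pi \wf a$ iff $a \in T$.
\end{propn}
\begin{proof}
Let $(X,Y)$ be the well-founded model.
Then $X$ is a model of $\Pi^Y$, so $\Gamma(Y) \subseteq X$.
Also $Z = \Gamma(X)$ satisfies \eqref{eq:founded}, so $Y \subseteq \Gamma(X)$.
Hence $\Gamma^2(X) \subseteq \Gamma(Y) \subseteq X$, and $T \subseteq X$.

Conversely, $U = \Gamma(T)$ is a fixpoint of $\Gamma^2$, so $T \subseteq U$.
Let $(T',U') = \W(T,U)$.
Since $T = \Gamma(U)$ is a model of $\Pi^U$, we have $T' \subseteq T$.
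By \eqref{eq:founded}, $U' \cap U$ is a model of $\Pi^T$, so $U \subseteq U'$.
Thus $\W(T,U)$ is below $(T,U)$, and $X \subseteq T$.
\end{proof}

\section{The Defeasible Logics $\DL(\pl)$ and $\DL(\pl^*)$}\label{sec:DL}

A \emph{defeasible theory} $D$ has finitely many facts, which are literals,
finitely many rules with distinct labels, and an acyclic superiority relation
$>$ on the labels.
A rule $r$ has a label $\hat r$, a finite set $A(r)$ of literals as its body,
and a literal $C(r)$ as its head.
It is either strict, defeasible, or a defeater.
The complement of a literal $q$ is written $\non q$.

Facts and rules stand for their ground instances, which we take over the
Herbrand universe of the program being compared with $D$.\footnote{%
This universe may contain terms foreign to the literals of $D$, such as labels.
They have no effect if $D$ is \emph{range-restricted}, that is, if its facts
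are ground and each variable in the head of a rule occurs in the body.
In that case no provable literal contains a foreign term, so an instance using
one has an unprovable body literal, and all the inference rules ignore it.
For other theories the universe has to be specified.
Given the fact $\neg u(a)$ and the defeasible rules $\Rightarrow u(X)$ and
$u(X) \Rightarrow v$, for example, $v$ is defeasibly provable just when there
is a term other than $a$.}
Let $F$ be the set of ground facts and $R$ the set of ground rules; both may be
infinite.
An instance keeps the label of its rule, and $r > s$ means $\hat r > \hat s$.
We write $R_s$ for the strict rules and $R_{sd}$ for the strict or defeasible
rules, and append $[q]$ to select the rules with head $q$.

A \emph{conflict} is a pair $(r,s)$ with $r \in R_{sd}$ and
$s \in R[\non C(r)]$.
The two logics differ only in when $r$ wins the conflict, given a set $X$ of
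literals already proved.
We write this as $r \succ_X s$:
\[
\begin{array}{lll}
\mbox{team defeat, } \pl : & r \succ_X s &
  \mbox{iff some } t \in R_{sd}[C(r)] \mbox{ has } t > s
  \mbox{ and } A(t) \subseteq X; \\[2pt]
\mbox{individual defeat, } \pl^* : & r \succ_X s & \mbox{iff } r > s .
\end{array}
\]
From now on $d$ is either of the tags $\pl$ and $\pl^*$, and $\succ_X$ is the
matching relation.
In both cases $r \succ_X s$ remains true when $X$ grows.

For a tag $x \in \{\Delta,\lambda,d\}$, a \emph{proof} is a finite sequence of
ground literals in which each literal $q$, together with the set $X$ of its
predecessors, meets the condition for $x$ below \citep{sdl}.
We write $D \vdash +x\,q$ if $q$ occurs in such a proof, and $P_x$ for the set
of these literals.
\begin{itemize}
\item[$+\Delta$:]
$q \in F$, or some $r \in R_s[q]$ has $A(r) \subseteq X$.
\item[$+\lambda$:]
$q \in P_\Delta$, or else $\non q \notin P_\Delta$ and some $r \in R_{sd}[q]$
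has $A(r) \subseteq X$.
\item[$+d$:]
$q \in P_\Delta$, or else $\non q \notin P_\Delta$ and there is
$r \in R_{sd}[q]$ such that $A(r) \subseteq X$ and every $s \in R[\non q]$ has
$A(s) \not\subseteq P_\lambda$ or $r \succ_X s$.
\end{itemize}
The rules that the last two conditions allow us to apply are
\begin{align*}
\Live &= \{ r \in R_{sd} \mid \non C(r) \notin P_\Delta \}, \\
\Win(X) &= \{ r \in \Live \mid r \succ_X s \mbox{ for all }
   s \in R[\non C(r)] \mbox{ with } A(s) \subseteq P_\lambda \}.
\end{align*}
A set $X$ of literals is \emph{closed under} a set $Q$ of rules if
$A(r) \subseteq X$ implies $C(r) \in X$ for all $r \in Q$.
Let $\Cn(E,Q)$ be the least superset of $E$ closed under $Q$.
The first two conditions describe ordinary forward chaining, so
\[
P_\Delta = \Cn(F,R_s) \qquad\mbox{and}\qquad P_\lambda = \Cn(P_\Delta,\Live).
\]
Call $X$ \emph{deductively closed} if it contains $P_\Delta$ and is closed
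under $\Win(X)$.
The next fact is noted by \citet{Maher21}.
We check it because a rule may have infinitely many opponents, while proofs are
finite.

\begin{lemma}\label{lem:closed}
$P_d$ is the least deductively closed set.
\end{lemma}
\begin{proof}
As $\Win$ is monotonic, a deductively closed set contains each line of a proof
in turn, and hence contains $P_d$.
Clearly $P_\Delta \subseteq P_d$.
Suppose that $r \in \Win(P_d)$ and $A(r) \subseteq P_d$.
The condition $r \succ_X s$ depends on $s$ only through its label.
There are finitely many labels, and each calls for at most one body $A(t)$.
So some finite $X \subseteq P_d$ has $A(r) \subseteq X$ and $r \in \Win(X)$.
Concatenating proofs of the members of $X$ and appending $C(r)$ gives a proof,
again by monotonicity.
\end{proof}

\section{The Compiled Program}\label{sec:program}

The compilation absorbs the predicate and sign of a literal into predicate
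names.
If $q$ is $p(\vec a)$ or $\neg p(\vec a)$, we write $\mt{definitely}[q]$ for
the atom $\mt{definitely\_p}(\vec a)$ or $\mt{definitely\_not\_p}(\vec a)$,
respectively.
Other names are treated likewise, and in $\mt{defeated}[\ell,q]$ and
$\mt{overruled}[\ell,q]$ the label $\ell$ is an extra first argument.
Applied to a set of literals, the notation gives a conjunction.
The atom $\mt{body}^x_r$ has the arguments of $C(r)$, and a predicate named by
$x$ and the label $\hat r$.

The program $S_D$ \citep[Section~6]{Maher21} results from applying the
following schemes to the facts and rules of $D$ as written.
Each clause takes its variables from a single fact or rule.
The ground program therefore results from applying the schemes to $F$ and
$R$.\footnote{%
We follow the construction in Section~6.2 of \citet{Maher21}, which defines
$\mt{body}^\lambda_r$ for every rule.
The summary in Section~6.3 there omits this clause for defeaters, evidently by
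a slip, since defeaters would then have no effect.
We also drop a redundant suffix from the name $\mt{defeats}$.}
\[
\begin{array}{lll}
c_1 & \mt{definitely}[q]. \quad \mt{lambda}[q]. \quad \mt{defeasibly}[q].
    & q \in F \\[4pt]
c_2 & \mt{definitely}[q] \IF \mt{body}^\Delta_r . & r \in R_s[q] \\
    & \mt{lambda}[q] \IF \mt{body}^\Delta_r .     & r \in R_s[q] \\
    & \mt{defeasibly}[q] \IF \mt{body}^\Delta_r . & r \in R_s[q] \\[4pt]
c_3 & \mt{body}^\Delta_r \IF \mt{definitely}[A(r)]. & r \in R_s \\
    & \mt{body}^\lambda_r \IF \mt{lambda}[A(r)].    & r \in R \\
    & \mt{body}^d_r \IF \mt{defeasibly}[A(r)].      & r \in R \\[4pt]
c_4 & \mt{lambda}[q] \IF \NOT \mt{definitely}[\non q],\ \mt{body}^\lambda_r .
    & r \in R_{sd}[q] \\[4pt]
c_5 & \mt{defeasibly}[q] \IF \NOT \mt{definitely}[\non q],\ \mt{body}^d_r,\
      \NOT \mt{overruled}[q]. & r \in R_{sd}[q] \\[4pt]
c_6 & \mt{overruled}[q] \IF \mt{body}^\lambda_s,\
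      \NOT \mt{defeated}[\hat s,\non q]. & s \in R[\non q] \\[4pt]
c_7 & \mt{defeated}[\ell,\non q] \IF \mt{body}^d_t . & t \in R_{sd}[q]
\end{array}
\]
In $c_7$, $\ell$ ranges over the labels with $\hat t > \ell$ of rules whose
head has the predicate and sign of $\non q$.
The program $S^*_D$ has the following in place of $c_5$--$c_7$.
\[
\begin{array}{lll}
c^*_5 & \mt{defeasibly}[q] \IF \NOT \mt{definitely}[\non q],\ \mt{body}^d_r,\
        \NOT \mt{overruled}[\hat r,q]. & r \in R_{sd}[q] \\[4pt]
c^*_6 & \mt{overruled}[\ell,q] \IF \mt{body}^\lambda_s,\
        \NOT \mt{defeats}(\ell,\hat s). & s \in R[\non q] \\[4pt]
c^*_7 & \mt{defeats}(\ell,\ell'). & \ell > \ell'
\end{array}
\]
In $c^*_6$, $\ell$ ranges over rule labels; only those of rules in $R_{sd}[q]$
will matter.

One notation serves for both programs.
For $r \in R_{sd}[q]$ and $s \in R[\non q]$, define atoms $o_r$
(``$r$ is overruled'') and $b_{r,s}$ (``$s$ is beaten'') by
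\[
\begin{array}{lll}
\mbox{in } S_D: & o_r = \mt{overruled}[q], &
   b_{r,s} = \mt{defeated}[\hat s,\non q]; \\[2pt]
\mbox{in } S^*_D: & o_r = \mt{overruled}[\hat r,q], &
   b_{r,s} = \mt{defeats}(\hat r,\hat s).
\end{array}
\]
Then $c_5$ and $c^*_5$ both end in $\NOT o_r$, and the clauses with head $o_r$
are exactly $o_r \IF \mt{body}^\lambda_s, \NOT b_{r,s}$ for $s \in R[\non q]$.
Several conflicts may share the atom $b_{r,s}$.
However, the atom records all that the definition of $\succ_X$ uses about $r$
and $s$, so
\begin{equation}\label{eq:shared}
b_{r,s} = b_{r',s'} \quad\mbox{implies}\quad
( r \succ_X s \mbox{ iff } r' \succ_X s' ).
\end{equation}

\medskip
These programs descend from the metaprogram of \citet{MG99} for the logic
$\DL(\partial)$, which \citet{TPLP06} relate to Kunen's semantics and to stable
models.
Two earlier works are closer to our method.
\citet{VG93} showed that alternating fixpoints can express the inductive
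definitions of fixpoint logic, with a universal quantifier becoming two
negations.
That is the phenomenon behind Lemma~\ref{lem:two} below, although we do not use
his theorem.
\citet{Maier13} showed that an antimonotone operator for the defeasible logic
ADL coincides with the Gelfond--Lifschitz operator of a translation, for
theories without defeaters or priorities; he removes those features by separate
transformations.

From \citet{Maher21} we keep the plan of proving completeness by deductive
closure and soundness by a prefixpoint.
He also observed that $\mt{defeasibly}$ depends on itself only through an even
number of negations.
What we add is the exact calculation of $\Gamma^2$ on the compiled program, and
a prefixpoint that can be written down outright.

\section{Correctness of the Compiled Program}\label{sec:correct}

Let $\Gamma$ be the operator of $S_D$ if $d = \pl$, and of $S^*_D$ if
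$d = \pl^*$.
For a set $I$ of ground atoms, let $I_\Delta$, $I_\lambda$ and $I_d$ be the
sets of literals $q$ for which $I$ contains $\mt{definitely}[q]$,
$\mt{lambda}[q]$ and $\mt{defeasibly}[q]$, respectively.
We begin by reading one application of $\Gamma$ off the clauses.

\begin{lemma}\label{lem:one}
Let $I$ be any set of ground atoms and let $J = \Gamma(I)$. Then
\begin{itemize}
\item[(a)] $J_\Delta = P_\Delta$;
\item[(b)] $J_\lambda = \Cn(P_\Delta,\
   \{ r \in R_{sd} \mid \non C(r) \notin I_\Delta \})$;
\item[(c)] $J_d = \Cn(P_\Delta,\
   \{ r \in R_{sd} \mid \non C(r) \notin I_\Delta,\ o_r \notin I \})$;
\item[(d)] for $r \in R_{sd}$, \ $o_r \in J$ iff some $s \in R[\non C(r)]$ has
   $A(s) \subseteq J_\lambda$ and $b_{r,s} \notin I$;
\item[(e)] for each conflict $(r,s)$, \ $b_{r,s} \in J$ iff $r \succ_{J_d} s$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider derivation trees in the reduct by $I$.
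A node $\mt{body}^x_r$ is derived by $c_3$ from the body of some rule $r'$ with
the same label and head as $r$.
In every scheme other than $c_3$, the rules $r$ and $r'$ produce the same
clause.
We can therefore splice such nodes out of a tree, and conversely insert them.
So, in deciding which other atoms lie in $J$, we may read $\mt{body}^\Delta_r$,
$\mt{body}^\lambda_r$ and $\mt{body}^d_r$ in the schemes as
$\mt{definitely}[A(r)]$, $\mt{lambda}[A(r)]$ and $\mt{defeasibly}[A(r)]$.

On this reading the clauses for $\mt{definitely}$ are a copy of $F$ and $R_s$,
which gives (a).
Schemes $c_1$ and $c_2$ use the same bodies for all three heads, so they yield
$\mt{lambda}[q]$ and $\mt{defeasibly}[q]$ exactly for $q \in P_\Delta$.
The other clauses of the reduct for $\mt{lambda}$ come from $c_4$, and are a
copy of the set of rules in (b).
The other clauses for $\mt{defeasibly}$ come from $c_5$ or $c^*_5$, and are a
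copy of the set of rules in (c).
Finally, an atom is in $J$ iff it heads a clause of the reduct whose body lies
in $J$.
For $o_r$ this statement is (d), and for $b_{r,s}$ it is (e).
\end{proof}

We need not look at the program again.
Call a set $I$ of ground atoms \emph{faithful} if $I_\Delta = P_\Delta$ and,
for each conflict $(r,s)$, we have $b_{r,s} \in I$ iff $r \succ_{I_d} s$.
By (a) and (e), \emph{every value of $\Gamma$ is faithful}.

\begin{lemma}\label{lem:two}
If $I$ is faithful, then $\Gamma(I)_\lambda = P_\lambda$ and
\[
\Gamma^2(I)_d = \Cn(P_\Delta, \Win(I_d)).
\]
\end{lemma}
\begin{proof}
Let $J = \Gamma(I)$.
By (b), $J_\lambda = \Cn(P_\Delta,\Live) = P_\lambda$.
Hence, by (d), $o_r \notin J$ iff $r \succ_{I_d} s$ for all
$s \in R[\non C(r)]$ with $A(s) \subseteq P_\lambda$.
Now apply (c) with $J$ in place of $I$.
Since $J_\Delta = P_\Delta$, the set of rules appearing there is $\Win(I_d)$.
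\end{proof}

This brings us to the main theorem.

\begin{theorem}[\citealp{Maher21}]\label{thm:main}
Let $D$ be a defeasible theory, grounded over the Herbrand universe of the
program concerned, and let $q$ be a ground literal.
\begin{itemize}
\item $D \vdash +\Delta\, q$ \ iff \ $S_D \wf \mt{definitely}[q]$
\item $D \vdash +\lambda\, q$ \ iff \ $S_D \wf \mt{lambda}[q]$
\item $D \vdash +\pl\, q$ \ iff \ $S_D \wf \mt{defeasibly}[q]$
\item $D \vdash +\pl^*\, q$ \ iff \ $S^*_D \wf \mt{defeasibly}[q]$
\end{itemize}
The first two statements also hold for $S^*_D$.
\end{theorem}
\begin{proof}
Let $T$ be the least fixpoint of $\Gamma^2$.
By Proposition~\ref{prop:alt}, we must show that $T_x = P_x$ for
$x = \Delta, \lambda, d$.
Both $\Gamma(T)$ and $T = \Gamma(\Gamma(T))$ are values of $\Gamma$, and so are
faithful.
Thus $T_\Delta = P_\Delta$, and Lemma~\ref{lem:two} applied to $\Gamma(T)$
gives $T_\lambda = P_\lambda$.
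Applied to $T$, it gives $T_d = \Cn(P_\Delta,\Win(T_d))$.
So $T_d$ is deductively closed, and $P_d \subseteq T_d$ by
Lemma~\ref{lem:closed}.

For the reverse inclusion, let $G$ contain \emph{all} ground atoms except
\[
\mt{definitely}[q] \mbox{ for } q \notin P_\Delta, \qquad
\mt{defeasibly}[q] \mbox{ for } q \notin P_d, \qquad
b_{r,s} \mbox{ for } r \not\succ_{P_d} s .
\]
Then $G_d = P_d$, and $G$ is faithful by \eqref{eq:shared}.
Let $K = \Gamma^2(G)$.
Lemmas~\ref{lem:two} and~\ref{lem:closed} give
$K_d = \Cn(P_\Delta,\Win(P_d)) \subseteq P_d$.
As $K$ is faithful, $K_\Delta = P_\Delta$, and $b_{r,s} \in K$ implies
$r \succ_{K_d} s$ and hence $r \succ_{P_d} s$.
So $K$ contains none of the excepted atoms, that is,
$\Gamma^2(G) \subseteq G$.
By \eqref{eq:least}, $T \subseteq G$, and therefore $T_d \subseteq P_d$.
\end{proof}

The equation for $T_d$ would not have been enough by itself, because under team
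defeat a literal can take part in its own defence.

\begin{example}
Let $D$ have no facts, and the defeasible rules
\[
r:\ \Rightarrow p \qquad\quad s:\ \Rightarrow \neg p \qquad\quad
t:\ p \Rightarrow p
\]
with $t > s$.
Here $P_\Delta = \emptyset$ and $P_\lambda = \{p,\neg p\}$.
Under team defeat, $\Win(\emptyset) = \emptyset$ and $\Win(\{p\}) = \{r,t\}$.
Hence both $\emptyset$ and $\{p\}$ solve $X = \Cn(P_\Delta,\Win(X))$.
The logic chooses $\emptyset$, and the bound $G$ shows that the well-founded
model does so too.
\end{example}

\section{Correctness of the Metaprogram}\label{sec:meta}

The metaprograms played no part above, but their correctness
\citep[Theorems~16 and~19]{Maher21} comes from the same proof.
In a metaprogram, literals are terms and rule bodies are lists.
The theory is described by \emph{data predicates}, which are defined without
negation and independently of the other predicates.
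Of these, $\mt{fact}$ holds of the facts, $\mt{sup}$ of the pairs in $>$, and
$\mt{neg}$ of the pairs $(q,\non q)$.
The predicates $\mt{strict}$, $\mt{sd}$ (short for
$\mt{strict\_or\_defeasible}$) and $\mt{rule}$ hold of the triples
$(\hat r, C(r), A(r))$ for $r$ in $R_s$, $R_{sd}$ and $R$, respectively.
The rest of $\M_{\pl}(D)$ is as follows, where $\pi$ ranges over
$\mt{definitely}$, $\mt{lambda}$ and $\mt{defeasibly}$.
\[
\begin{array}{ll}
m_1 & \mt{definitely(X)} \IF \mt{fact(X)}. \\
m_2 & \mt{definitely(X)} \IF \mt{strict(R,X,B)},\ \mt{loop\_definitely(B)}. \\
m_3 & \mt{lambda(X)} \IF \mt{definitely(X)}. \\
m_4 & \mt{lambda(X)} \IF \mt{neg(X,Y)},\ \NOT \mt{definitely(Y)},\
      \mt{sd(R,X,B)},\ \mt{loop\_lambda(B)}. \\
m_5 & \mt{defeasibly(X)} \IF \mt{definitely(X)}. \\
m_6 & \mt{defeasibly(X)} \IF \mt{neg(X,Y)},\ \NOT \mt{definitely(Y)},\
      \mt{sd(R,X,B)}, \\
    & \hspace{8.2em} \mt{loop\_defeasibly(B)},\ \NOT \mt{overruled(R,X)}. \\
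m_7 & \mt{overruled(R,X)} \IF \mt{neg(X,Y)},\ \mt{rule(S,Y,B)},\
      \mt{loop\_lambda(B)},\ \NOT \mt{defeated(S,Y)}. \\
m_8 & \mt{defeated(S,Y)} \IF \mt{neg(X,Y)},\ \mt{sup(T,S)},\ \mt{sd(T,X,B)},\
      \mt{loop\_defeasibly(B)}. \\
m_9 & \mt{loop\_}\pi([\,]). \qquad
      \mt{loop\_}\pi(\mt{[X|B]}) \IF \pi(\mt{X}),\ \mt{loop\_}\pi(\mt{B}).
\end{array}
\]
In $\M_{\pl^*}(D)$ the last literal of $m_7$ is $\NOT \mt{defeats(R,S)}$, and
$m_8$ becomes $\mt{defeats(R,S)} \IF \mt{sup(R,S)}$.

\begin{theorem}[\citealp{Maher21}]\label{thm:meta}
Let $d$ be $\pl$ or $\pl^*$, let $D$ be a defeasible theory grounded over the
Herbrand universe of $\M_d(D)$, and let $q$ be a ground literal.
\begin{itemize}
\item $D \vdash +\Delta\, q$ \ iff \ $\M_d(D) \wf \mt{definitely}(q)$
\item $D \vdash +\lambda\, q$ \ iff \ $\M_d(D) \wf \mt{lambda}(q)$
\item $D \vdash +d\, q$ \ iff \ $\M_d(D) \wf \mt{defeasibly}(q)$
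\end{itemize}
\end{theorem}
\begin{proof}
Let $\pi[q]$ now mean $\pi(q)$, and let $o_r = \mt{overruled}(\hat r,C(r))$.
Let $b_{r,s}$ be $\mt{defeated}(\hat s,C(s))$ if $d = \pl$, and
$\mt{defeats}(\hat r,\hat s)$ if $d = \pl^*$.
Then \eqref{eq:shared} still holds.
Apart from this, Lemma~\ref{lem:two} and Theorem~\ref{thm:main} use the program
only through Lemma~\ref{lem:one}, so it suffices to check that lemma.

In any reduct, the data predicates merely select the clause instances that
correspond to facts and rules of $D$.
A derivation of $\mt{loop\_}\pi$ on the list $A(r)$ amounts to a derivation of
each atom of $\pi[A(r)]$.
After these atoms are spliced out, the clauses for $\mt{definitely}$, $o_r$ and
$b_{r,s}$, and the instances of $m_4$ and $m_6$, are those obtained in the
proof of Lemma~\ref{lem:one}.
The remaining clauses $m_3$ and $m_5$ yield $\mt{lambda}[q]$ and
$\mt{defeasibly}[q]$ exactly for $q \in P_\Delta$, as $c_1$ and $c_2$ did.
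Hence (a)--(e) follow as before.
\end{proof}

\section{Conclusions}

We have shown that the correctness of Maher's compilation comes down to one
identity: on a faithful set of atoms, two applications of $\Gamma$ close the
definite conclusions under the winning rules.
All inspection of clauses takes place in a negation-free reduct, where an
auxiliary atom is simply a node that can be skipped in a derivation.
For this reason no theorem about program transformations is required.
The order in which the logic computes $P_\Delta$, $P_\lambda$ and $P_d$ also
needs no separate treatment, since one application of $\Gamma$ gets $P_\Delta$
right and a second gets $P_\lambda$ right.

Our subject has been the correctness theorem under the well-founded semantics.
The transformations of \citet{Maher21} have further uses: they derive the
compiled program from the metaprogram, and they relate the two under other
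semantics as well.
Once the program is in hand, however, its correctness can be checked without
them.

\begin{thebibliography}{99}

\bibitem[Antoniou et~al.(2006)]{TPLP06}
\textsc{Antoniou, G., Billington, D., Governatori, G., and Maher, M.~J.} 2006.
Embedding defeasible logic into logic programming.
\emph{Theory Pract. Log. Program.}~6,~6, 703--735.

\bibitem[Aravindan and Dung(1995)]{Aravindan}
\textsc{Aravindan, C. and Dung, P.~M.} 1995.
On the correctness of unfold/fold transformation of normal and extended logic
programs.
\emph{J. Log. Program.}~24,~3, 201--217.

\bibitem[Baral and Subrahmanian(1993)]{BS93}
\textsc{Baral, C. and Subrahmanian, V.~S.} 1993.
Dualities between alternative semantics for logic programming and nonmonotonic
reasoning.
\emph{J. Autom. Reason.}~10,~3, 399--420.

\bibitem[Gelfond and Lifschitz(1988)]{stable}
\textsc{Gelfond, M. and Lifschitz, V.} 1988.
The stable model semantics for logic programming.
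In \emph{Proc. ICLP/SLP}. MIT Press, 1070--1080.

\bibitem[Maher(1993)]{Maher93}
\textsc{Maher, M.~J.} 1993.
A transformation system for deductive database modules with perfect model
semantics.
\emph{Theor. Comput. Sci.}~110,~2, 377--403.

\bibitem[Maher(2021)]{Maher21}
\textsc{Maher, M.~J.} 2021.
Defeasible reasoning via \Datalog.
arXiv preprint, June 2021.
Section and theorem numbers refer to this version.

\bibitem[Maher and Governatori(1999)]{MG99}
\textsc{Maher, M.~J. and Governatori, G.} 1999.
A semantic decomposition of defeasible logics.
In \emph{Proc. AAAI/IAAI}. AAAI Press, 299--305.

\bibitem[Maher et~al.(2020)]{sdl}
\textsc{Maher, M.~J., Tachmazidis, I., Antoniou, G., Wade, S., and Cheng, L.}
2020.
Rethinking defeasible reasoning: A scalable approach.
\emph{Theory Pract. Log. Program.}~20,~4, 552--586.

\bibitem[Maier(2013)]{Maier13}
\textsc{Maier, F.} 2013.
Interdefinability of defeasible logic and logic programming under the
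well-founded semantics.
\emph{Theory Pract. Log. Program.}~13,~1, 107--142.

\bibitem[Nute(1993)]{Nute93}
\textsc{Nute, D.} 1993.
Defeasible Prolog.
In \emph{Proc. AAAI Fall Symposium on Automated Deduction in Nonstandard
Logics}. 105--112.

\bibitem[Tarski(1955)]{Tarski}
\textsc{Tarski, A.} 1955.
A lattice-theoretical fixpoint theorem and its applications.
\emph{Pacific J. Math.}~5,~2, 285--309.

\bibitem[Van~Gelder(1993)]{VG93}
\textsc{Van~Gelder, A.} 1993.
The alternating fixpoint of logic programs with negation.
\emph{J. Comput. Syst. Sci.}~47,~1, 185--221.

\bibitem[Van~Gelder et~al.(1991)]{WF91}
\textsc{Van~Gelder, A., Ross, K.~A., and Schlipf, J.~S.} 1991.
The well-founded semantics for general logic programs.
\emph{J. ACM}~38,~3, 620--650.

\bibitem[Wan et~al.(2009)]{LPDA}
\textsc{Wan, H., Grosof, B.~N., Kifer, M., Fodor, P., and Liang, S.} 2009.
Logic programming with defaults and argumentation theories.
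In \emph{Proc. ICLP}. LNCS 5649. Springer, 432--448.

\end{thebibliography}

\end{document}
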